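# A Short Proof of the Product Theorem for Breadth-First-Broadcast Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider allgather on direct-connect networks that are Cartesian products of simple, regular, strongly connected digraphs, each with at least two nodes. Data may be divided arbitrarily. Zhao et al. proved that if every factor has a bandwidth-optimal breadth-first-broadcast (BFB) schedule, then so does the product. We give a short, self-contained proof that treats all factors at once and never evaluates a link load. Under dimension-order routing, a later dimension is always at least as busy as an earlier one. The cyclic rotations of the order therefore define a Markov chain, whose stationary distribution mixes them into a perfectly balanced step. The same construction bounds the bandwidth runtime of the product when the factors' BFB schedules are not optimal.

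## 1 Introduction

In an allgather, every node of a network delivers its shard of data to every other node. A good schedule uses few communication steps and keeps all links equally busy. The two goals can conflict, because delivering every shard as early as possible may crowd some links and leave others idle.

Zhao et al. [1] introduced BFB schedules, which always use the fewest steps that the topology allows, and they generate the best such schedule by linear programming. We take as their main theorem the *product theorem* [1, Theorem 13]: if nontrivial simple regular digraphs each have a bandwidth-optimal BFB schedule, then the generated schedule for their Cartesian product is bandwidth-optimal too. This is the result behind their optimal schedules for tori with unequal sides. Its proof computes the link loads in a product of two graphs, equates them, bounds the solution of the equation, and inducts on the number of factors.

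We ask: *can the balance be seen without computing the loads?* It can.

1. We observe a **set inclusion** in dimension-order routing. Any shard that a node forwards in one dimension, it also forwards in full, in the same step, in every later dimension.
2. We deduce the **product theorem at full strength** by mixing the $n$ cyclic rotations of the order. The only outside fact is that a finite Markov chain has a stationary distribution, and we include its two-line proof.
3. We obtain a **performance bound for products of non-optimal factors**, again for nontrivial simple regular digraphs. No such bound is given in [1].

## 2 Background & Related Work

**The original proof.** The only earlier proof of the product theorem that we know is the one in [1]. The model, the theorem and the balance criterion (Lemma 1) come from that paper. We reprove what we use. For two factors, our mixtures are exactly the one-parameter family of schedules considered there. What is new is the argument that a balanced mixture exists, and the fact that $n$ rotations suffice for $n$ factors. Section 6.2 compares the proofs.

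**Mixing dimension orders.** Running rotated dimension orders side by side is a classical technique on hypercubes [2] and tori [3], and [1] uses it for Cartesian powers. In those symmetric settings, the rotations get equal shares of the data. In on-chip routing, O1TURN [4] divides traffic between the two orders of a mesh, and Gindin et al. [5] study weighted divisions. We borrow these ideas, but choose new weights in every step and assume no symmetry among the factors.

**Recent analyses.** Lu et al. [6] use the same balance criterion to study how many chunks allreduce needs on even square tori. Yang [7] characterizes optimal bandwidth on general networks when latency is ignored. We are concerned with attaining the bandwidth bound in the minimum number of steps.

## 3 Formal Model of Collective Communications

### 3.1 Communication Topology & Schedule

A **topology** is a strongly connected digraph $G$ with $N$ nodes, each of in-degree and out-degree $d$. It is *nontrivial* if $N\ge2$, and *simple* if it has no self-loops or parallel links. We write $\delta(v,u)$ for the distance from $v$ to $u$, and $D(G)$ for the diameter.

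In a **BFB schedule**, node $u$ receives the shard of $v$ in step $\delta(v,u)$, from in-neighbors that are one hop closer to $v$. Let $x(v,e)\ge0$ be the fraction of $v$'s shard sent on link $e$. The requirements are:

- **(B1)** For $e=(w,u)$, we have $x(v,e)>0$ only if $\delta(v,u)=\delta(v,w)+1$.
- **(B2)** For all $v\ne u$, we have $\sum_{e\text{ into }u}x(v,e)=1$.

Any such $x$ can be executed. For each pair $(v,u)$, cut $v$'s shard into pieces of the given sizes. By induction on distance, each sender already holds the whole shard. Conversely, a BFB schedule described by chunks, as in [1], yields such an $x$ once duplicate deliveries are discarded, and discarding them increases no cost.

### 3.2 Cost Model

Each shard has size $M/N$, each link has bandwidth $B/d$, and each step has latency $\alpha$. The **load** of link $e=(w,u)$ in step $t\ge1$ is

$$\ell_t(e)=\sum_{v:\ \delta(v,u)=t}x(v,e).$$

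The total-hop latency and the bandwidth (BW) runtime of a BFB schedule are

$$T_L=\alpha\,D(G),\qquad T_B=\frac{M/N}{B/d}\sum_{t\ge1}\max_e\ell_t(e).$$

The schedule is **BW-optimal** if $T_B$ equals $T_B^*=\frac MB\cdot\frac{N-1}N$, the time a node needs to receive $N-1$ shards. It is **balanced** if, within each step, all links have the same load.

For each $u$ and $t$, the **BFB linear program** of [1] minimizes the largest step-$t$ load on a link into $u$, subject to (B1) and (B2). Different pairs $(u,t)$ involve disjoint variables, so the generated schedule minimizes $T_B$ among all BFB schedules.

**Lemma 1 (Balance).** *Every BFB schedule has $T_B\ge T_B^*$, with equality if and only if it is balanced. If a balanced BFB schedule exists, then for every $t$ the number of nodes at distance $t$ to $u$ is independent of $u$.*

All proofs are in Appendix A.

## 4 Overview of Our Approach

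The nodes of the **Cartesian product** $G=G_1\square\cdots\square G_n$ are the tuples $u=(u_1,\dots,u_n)$ with $u_i$ a node of $G_i$. A link of **dimension $i$** moves coordinate $i$ along a link of $G_i$ and fixes the other coordinates. Degrees, distances and diameters add over the factors.

**Theorem 1 (Product theorem [1]).** *Let $G_1,\dots,G_n$ be nontrivial simple topologies, each with a BW-optimal BFB allgather schedule. Then the schedule generated by the BFB linear program for $G=G_1\square\cdots\square G_n$ is BW-optimal. Its total-hop latency is $\alpha D(G)=\alpha\sum_iD(G_i)$.*

By Lemma 1, it suffices to exhibit one balanced BFB schedule for $G$. We build it in two stages. **Dimension-order schedules** (§5.1) balance the links within each dimension. **Mixing rotations** (§5.2) then balances the dimensions against one another.

## 5 Balanced Schedules for Cartesian Products

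### 5.1 Dimension-Order Schedules

**Intuition:** In a two-dimensional product, route every shard along its row first and then down the columns. A shard that is still traveling in its own row must turn into the column at every node it reaches. A column link therefore carries every shard that a row link out of the same node carries, and possibly more.

**Definition 1 (Dimension-Order Schedule).** Fix a BFB schedule $x_i$ for each $G_i$, and an order of the dimensions. For $v\ne u$, let $i$ be the last dimension in this order with $v_i\ne u_i$. Node $u$ receives $v$'s shard only on its links of dimension $i$, and such a link $(w,u)$ carries the fraction $x_i(v_i,(w_i,u_i))$.

This is a BFB schedule for $G$. It inherits (B2) from $x_i$, and it inherits (B1) because distances add.

**Lemma 2 (Later Dimensions Are Busier).** *Suppose that the factors are nontrivial and simple and that every $x_i$ is balanced. In each step of a dimension-order schedule:*

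*(a) all links of the same dimension have the same load;*

*(b) if dimension $i$ precedes dimension $j$, the load in dimension $i$ is at most the load in dimension $j$.*

### 5.2 Mixing Rotations

The **$k$-th rotation** is the order $k,k+1,\dots,n,1,\dots,k-1$.

**Intuition:** With two factors, one rotation leans on the second dimension and the other leans on the first, so some mixture is level. With $n$ factors, arrange the dimensions in a circle. Going around it, the load of a rotation can drop only once, on reaching the dimension where that rotation starts. The changes in load thus have the sign pattern of the transition rates of a Markov chain, and they cancel under its stationary distribution.

**Lemma 3 (Leveling).** *Let $L$ be a real $n\times n$ matrix whose $k$-th row is nondecreasing when read in the order of the $k$-th rotation, for every $k$. Then some convex combination of the rows has all entries equal.*

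Theorem 1 follows by applying Lemma 3 once per step. The weights may change from step to step, because a BFB sender holds the whole shard regardless of the links on which it arrived.

### 5.3 Non-Optimal Factors

This subsection is not needed for Theorem 1. For a BFB schedule $x$ on an $N$-node topology, define

$$\kappa(x)=1+\frac{T_B(x)-T_B^*}{M/B}.$$

By Lemma 1, $\kappa(x)\ge1$, with equality exactly when $x$ is BW-optimal.

**Theorem 2.** *Let $G_1,\dots,G_n$ be nontrivial simple topologies with arbitrary BFB schedules $x_1,\dots,x_n$. The schedule $x$ generated by the BFB linear program for their product satisfies $\kappa(x)\le\prod_i\kappa(x_i)$.*

## 6 Examples & Comparison

### 6.1 Examples

Consider the $3\times5$ torus, where each ring broadcasts whole shards in both directions. Each pair below lists the loads in dimensions 1 and 2.

| Step | Order $1,2$ | Order $2,1$ | Weights | Mixed load |
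|---|---|---|---|---|
| 1 | $(1,1)$ | $(1,1)$ | any | $1$ |
| 2 | $(0,3)$ | $(2,1)$ | $\frac14,\frac34$ | $\frac32$ |
| 3 | $(0,2)$ | $(2,0)$ | $\frac12,\frac12$ | $1$ |

The mixed loads sum to $7/2=(N-1)/d$, as BW optimality requires. No single choice of weights levels both step 2 and step 3.

For three factors, take $K_3\square K_3\square K_2$. In step 2, the three rotations have loads $(0,2,4)$, $(3,0,2)$ and $(1,3,0)$. The weights $\frac15,\frac25,\frac25$ give every link the load $\frac85$.

### 6.2 Comparison with the Original Proof

The proof in [1] divides each shard between two dimensions in an unknown ratio $r$. It decomposes the distance layers of the product, derives a convolution formula for each of the two loads, and equates the formulas. Two chains of inequalities between layer sizes show that the equation has a solution $r\in[0,1]$. Induction extends the result to $n$ factors.

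Our proof of Theorem 1 needs only the fact that the load is constant on each dimension, and not its value. One set inclusion, Lemma 2(b), replaces the load formulas and both chains of inequalities. The weights form a stationary distribution, so they are automatically nonnegative. There is no induction on the number of factors.

## 7 Concluding Remarks

For nontrivial simple factors, the product theorem holds because dimension-order routing shifts work toward the end of the order, and rotating the order lets every dimension come last. The proof is constructive: each step of an optimal schedule is specified by the factors' schedules and $n$ weights.

## Appendix A: Proofs

### A.1 The Product Theorem

**Proof of Lemma 1.** By (B2), the step-$t$ loads on the $d$ links into $u$ sum to the number of nodes at distance $t$ to $u$. In a balanced schedule this sum does not depend on $u$, which proves the second claim.

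Summing over $u$ and $t$ gives a total load of $N(N-1)$ on the $Nd$ links. The per-step average loads therefore sum to $(N-1)/d$. In each step the maximum is at least the average, with equality exactly when all loads agree. This proves the first claim. ∎

**Proof of Lemma 2.** Relabel the dimensions so that the order is $1,\dots,n$, and fix a step $t$.

(a) A link $(w,u)$ of dimension $i$ serves only sources $v$ that agree with $u$ after coordinate $i$. Group these sources by their prefix $(v_1,\dots,v_{i-1})$. If a prefix is at distance $s$ to $(u_1,\dots,u_{i-1})$, its group contributes the load of $(w_i,u_i)$ in step $t-s$ of $x_i$, or zero if there is no such step. This contribution does not depend on the link, since $x_i$ is balanced. The number of prefixes at distance $s$ does not depend on $u$, by Lemma 1 applied to $G_1,\dots,G_{i-1}$.

(b) Fix a node $w$. Let $Y$ be the set of nodes at distance $t-1$ to $w$ that agree with $w$ after coordinate $i$. In step $t$, a dimension-$i$ link out of $w$ carries only shards of nodes in $Y$, so its load is at most $|Y|$.

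Now take a link $(w,u)$ of dimension $j>i$, and any $v\in Y$. Then $v_j=w_j\ne u_j$, so $\delta(v,u)=t$, and $j$ is the last coordinate in which $v$ and $u$ differ. The link thus carries the fraction $x_j(w_j,(w_j,u_j))$ of $v$'s shard in step $t$. This fraction is $1$, because in a simple digraph (B1) allows only one link to deliver $w_j$'s shard to $u_j$. Hence the load of $(w,u)$ is at least $|Y|$. ∎

**Proof of Lemma 3.** Put $\Delta_{ki}=L_{ki}-L_{k,i-1}$, with indices modulo $n$. The off-diagonal entries of $\Delta$ are nonnegative by hypothesis, and each row sums to zero. So $P=I+\varepsilon\Delta$ is a stochastic matrix for small $\varepsilon>0$. Let $\lambda$ be a probability vector with $\lambda P=\lambda$. Then $\lambda\Delta=0$, which says that consecutive entries of $\lambda L$ are equal.

For completeness, we recall the standard reason that $\lambda$ exists. Since $P\mathbf 1=\mathbf 1$, some real $\mu\ne0$ satisfies $\mu P=\mu$. Entrywise, $|\mu|\le|\mu|P$. Both sides have the same sum, so they are equal, and we normalize $|\mu|$. ∎

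**Proof of Theorem 1.** By Lemma 1, each factor has a balanced BFB schedule. Let $x^{(k)}$ be the resulting dimension-order schedule for the $k$-th rotation.

Fix a step $t$, and let $L_{ki}$ be the load that $x^{(k)}$ places on each link of dimension $i$. By Lemma 2, the matrix $L$ is well defined and satisfies the hypothesis of Lemma 3. Let $\lambda^{(t)}$ be the weights that Lemma 3 provides. For $v\ne u$ and a link $e$ into $u$, set

$$x(v,e)=\sum_{k=1}^n\lambda^{(t)}_k\,x^{(k)}(v,e),\qquad\text{where }t=\delta(v,u),\tag{1}$$

and set $x(u,e)=0$. For each pair $(v,u)$ this is a convex combination, so (B1) and (B2) hold. The step-$t$ loads of $x$ are the entries of $\lambda^{(t)}L$, which are all equal. By Lemma 1, $x$ is BW-optimal.

The schedule generated by the linear program has no larger $T_B$, so it is BW-optimal too. Like every BFB schedule for $G$, it has $D(G)=\sum_iD(G_i)$ steps. ∎

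### A.2 Non-Optimal Factors

**Proof of Theorem 2.** Let $G_i$ have $N_i$ nodes and degree $d_i$, and let $a_i(t)$ be the largest load of $x_i$ in step $t$. Define

$$Q_i(z)=\sum_{t\ge1}a_i(t)z^t,\qquad R_i(z)=1+d_iQ_i(z).$$

The formula for $T_B$ gives $R_i(1)=N_i\,\kappa(x_i)$. By (B2), the coefficient $[z^s]R_i$ is at least the number of nodes at distance $s$ to any given node of $G_i$. The grouping in the proof of Lemma 2(a) therefore bounds the step-$t$ load of a dimension-$i$ link, under the $k$-th rotation, by

$$L_{ki}=[z^t]\;Q_i\prod_{h\text{ before }i}R_h,$$

where "before" refers to that rotation.

Write $\preceq$ for coefficientwise inequality. In step $s$, a link forwards only shards of nodes at distance $s-1$ to its tail, so $Q_i\preceq zR_i$. Since $G_j$ is nontrivial and simple, $a_j(1)=1$, so $z\preceq Q_j$. Hence $Q_i\preceq Q_jR_i$, and $L_{ki}\le L_{kj}$ whenever $j$ immediately follows $i$ in the $k$-th rotation.

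Lemma 3 now gives weights $\lambda^{(t)}$ for which all entries of $\lambda^{(t)}L$ have a common value $c(t)$. The mixture (1) is a BFB schedule whose step-$t$ loads are at most $c(t)$.

For every rotation, telescoping gives

$$\sum_i d_iQ_i\prod_{h\text{ before }i}R_h=\prod_iR_i-1.$$

Averaging with the weights $\lambda^{(t)}$ yields $d\,c(t)=[z^t]\prod_iR_i$ for $t\ge1$, where $d=\sum_id_i$. The generated schedule $x$ is no worse than the mixture, so with $N=\prod_iN_i$,

$$N\kappa(x)\le1+d\sum_{t\ge1}c(t)=\prod_iR_i(1)=N\prod_i\kappa(x_i).\qquad∎$$
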